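\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Complexity Theory Meets Pluralisation: Under SETH, Exact 2-adic Regression
Needs Nearly Quadratic Time on a Two-Letter Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assuming the Strong Exponential Time Hypothesis, the 2-adic line of best fit for $n$ UTF-32 encoded singular--plural pairs cannot be computed in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. This holds even when the alphabet has two letters, the words have length $O_\varepsilon(\log n)$, and 99\% of the plurals are formed by appending ``s''. On the same inputs, the bound also applies to telling whether the regressor's leave-one-out accuracy is at least 99\% or at most 51\%. The exponent is tight: for words of logarithmic length, we compute all $n$ leave-one-out fits in total time $n^2(\log n)^{O(1)}$.
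\end{abstract}

\section{Introduction}

This paper asks how quickly the 2-adic model of noun pluralisation introduced by \citet{bm} can be trained and evaluated.

Every non-zero rational number can be written as $2^e u/u'$ with $u$ and $u'$ odd. Its 2-adic absolute value is
\[
|2^e u/u'|=2^{-e},
\]
and $|0|=0$. For example, $|12|=\frac14$ and $|\frac58|=8$. Vertical bars will always have this meaning. They satisfy $|x+y|\le\max(|x|,|y|)$, with equality whenever $|x|\ne|y|$.

Baker and Molla-Aliod read words as integers, and predict plurals from singulars with the line that minimises the sum of the 2-adic residuals. They proved that such a line passes through two data points, and obtained an $O(n^3)$ algorithm for $n$ nouns. Repeating that algorithm for each held-out noun costs $O(n^4)$. Their global 2-adic experiments took about 880 CPU days, against about 3 for the Euclidean baseline.

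We show that both exponents can be lowered to 2, and that under the Strong Exponential Time Hypothesis neither can be lowered further. One might hope to escape such a bound because words are very special integers, or because most nouns are regular. Our hard examples are short words over two letters, and almost all of them follow the default English rule.

\section{Pluralisation as a computational problem}\label{setup}

Put $B=2^{32}$. A word is identified with the integer whose base-$B$ digits are its code points, the last letter being least significant. A \emph{lexicon} is a list of $n\ge3$ pairs $(x,y)$, each a singular and its plural, in which the singulars are distinct. For a line $F(x)=mx+b$ with rational coefficients and a set of pairs $S$, write
\[
\Res(S,F)=\sum_{(x,y)\in S}|y-F(x)|.
\]
A \emph{line of best fit} minimises this sum.

The code points of ``s'' and ``t'' are 115 and 116. Appending ``s'' is therefore the line
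\[
y=Bx+115,
\]
which we call \emph{the rule}. A noun is \emph{regular} if its pair lies on this line.

The \emph{leave-one-out accuracy} is the proportion of nouns that lie on a line of best fit chosen for the other $n-1$ nouns. Our lower bound holds however that choice is made when there are ties.

\subsection{Mathematical Obstacles}

Quadratic lower bounds in geometry often place the points in a few columns and ask for a line that meets every column. Three things stand in the way of doing this with words.

First, the columns need a great deal of additive structure, and two-letter words have very little. After a translation, such words of a given length are the numbers whose base-$B$ digits are all 0 or 1. We call these numbers \emph{numerals}. No three distinct numerals form an arithmetic progression. We get around this by storing information in the singular and the plural jointly. The three pairs of numerals
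\[
(0,0),\qquad (1,1),\qquad (B+1,\,B^2+1)
\]
lie below the line $y=(B+1)x$ by $0$, $B$ and $2B$. With a better slope, the offsets can form a progression of any length. The positions of the columns must still be numerals, so we use a reduction from satisfiability in which they are spaced by powers of $B$.

Second, every point contributes to the residual sum, including points that the line misses. We fill out each column so that all of its members have the same total distance to the others. The points added for this purpose are altered so that they cannot take part in a false solution.

Third, the regular nouns must not overwhelm the rest. A line that gets only the last letter of a plural right pays at most $1/B$ for that noun. A small minority of irregular nouns can therefore balance a large regular majority. We tune this balance so that the rule loses only if the formula is satisfiable.

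\subsection{Data}

Call a lexicon of $n$ nouns \emph{$c$-simple} if
\begin{enumerate}
\item its words use only the letters ``s'' and ``t'';
\item every word has at most $c\log_2 n$ letters; and
\item at least 99\% of its nouns are regular.
\end{enumerate}

We build such lexicons from Boolean formulas. The Strong Exponential Time Hypothesis (SETH) of \citet{ip} states that for every $\alpha>0$ there is a $w$ such that satisfiability of CNF formulas with $v$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{(1-\alpha)v})$.

\section{Results}

\begin{theorem}\label{lower}
Assume SETH. For every $\varepsilon>0$ there is a constant $c$ such that neither of the following tasks can be performed in time $O(n^{2-\varepsilon})$ on $c$-simple lexicons.
\begin{enumerate}
\item[(a)] Distinguish the case where the rule is the only line of best fit from the case where every line of best fit misses every regular noun.
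\item[(b)] Distinguish a leave-one-out accuracy of at least 99\% from one of at most 51\%.
\end{enumerate}
If SETH holds for bounded-error randomised algorithms, then so do these conclusions.
\end{theorem}

In particular, under SETH that much time is not enough to find a line of best fit, or to estimate its leave-one-out accuracy to within 20 percentage points. The proof is in Appendix~\ref{lowerproof}.

In the other direction, a whole cross-validation can be done with the same exponent as a single fit.

\begin{theorem}\label{upper}
Given any lexicon of $n$ nouns whose words are integers of at most $\ell$ bits, one can compute a line of best fit for the lexicon, and one for each of its $n$ subsets of size $n-1$, with a total of $O(n^2\ell)$ arithmetic operations on numbers of $O(\ell)$ bits.
\end{theorem}

The algorithm is deterministic and is given in Appendix~\ref{upperproof}. Table~\ref{summary} compares the bounds.

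\begin{table}[t]
\centering
\begin{tabular}{lccc}
\textbf{Task} & \textbf{Trying all pairs} & \textbf{Theorem \ref{upper}} & \textbf{Excluded under SETH}\\
\hline
One line of best fit & $n^3$ & $n^2$ & $n^{2-\varepsilon}$\\
Leave-one-out accuracy & $n^4$ & $n^2$ & $n^{2-\varepsilon}$\\
\hline
\end{tabular}
\caption{Running times for words of length $O(\log n)$, omitting polylogarithmic factors. In the last column the constant in the word length depends on $\varepsilon$.}
\label{summary}
\end{table}

\subsection{How much does this say about real languages?}

Theorem~\ref{lower} is an asymptotic worst-case statement, and its constants are very large. It gives no estimate of the running time on a lexicon of realistic size. What it shows is that, under SETH, a small alphabet, short words and a dominant suffix rule are together not enough to guarantee a smaller exponent.

The difficulty belongs to the exact 2-adic objective. The rule itself is easy to learn from these lexicons, and the repeated median of \citet{siegel} returns it. Nor does the theorem exclude finding a line with a nearly minimal residual sum quickly. In our examples the rule is such a line, even when the true optimum makes entirely different predictions.

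\section{Related Work}

\citet{bmp} extended the two-point theorem to hyperplanes. Their algorithm for lines is also cubic, and they leave improvements in efficiency to further research. \citet{martins} gives a quadratic algorithm for a different objective, the largest residual. \citet{baker} proved that 2-adic regression is NP-hard when the number of features is part of the input, and \citet{mihara} extended this to every prime. Those results do not bound the cost of fitting a line. To our knowledge, no superlinear lower bound has been published for the 2-adic line of best fit on encoded words. Our balanced columns are a many-digit relative of the forcing method in those two papers, which sums the distances to a set of residues.

Looking for a line through three columns is the GeomBase problem of \citet{go}, the usual starting point for reductions from 3SUM. Following the refutation of the 3SUM hypothesis in 2026, \citet{fischer} used more columns to base geometric lower bounds on the detection of arithmetic progressions, a source of hardness proposed by \citet{dudek}. Reductions between collinearity and progressions are also studied in \citet{coll}. Our reduction starts directly from satisfiability, and its number of columns grows with the clause width. It is therefore consistent with the barriers of \citet{belova} to proving SETH-hardness for fixed patterns such as three collinear points.

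Several ingredients adapt familiar ideas. Listing the possible messages of a short protocol is a standard way to obtain SETH lower bounds \citep{pw,arw}. Lemma~\ref{split} is an analogue, for digit sequences, of the classical Vandermonde argument that writes a polynomial as a sum of functions of linear forms. Lemma~\ref{spell} is related to the device of gathering scattered bits with one multiplication, as in \citet{fw}.

\section{Conclusion}

Under SETH, the optimal exponent is 2 both for fitting and for cross-validating the exact 2-adic model of pluralisation on words of logarithmic length. This remains so for a two-letter language in which 99\% of the nouns are regular.

A faster guarantee would need some further property of natural vocabularies. It would be interesting to find one that can be checked on real data.

\appendix

\section{Proof that 2-adic pluralisation needs nearly quadratic time under SETH}\label{lowerproof}

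There are five steps.
\begin{enumerate}
\item A formula is turned into a search for an aligned sequence of polynomials (Subsection~\ref{s:align}).
\item That search is turned into a regression problem on integers (Subsection~\ref{s:columns}).
\item The integers are replaced by numerals (Subsection~\ref{s:spell}).
\item Regular nouns are added, so that the answer decides whether the rule is optimal (Subsection~\ref{s:regular}).
\item The cost of the reduction is counted (Subsection~\ref{s:count}).
\end{enumerate}

Fix integers $h\ge1$ and $w\ge3$. Let $\Phi$ be a CNF formula with $v$ variables, at most $w$ literals per clause and no repeated clauses. Table~\ref{params} lists the parameters. Implied constants may depend on $h$ and $w$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\textbf{Depends on} & \textbf{Parameters}\\
\hline
$h$ & $M=2^h$,\quad $C=2M$,\quad $A=2^C$,\quad $\lambda=2A+1$,\quad $\beta=B^\lambda$\\
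$h,w$ & $D=w(C-1)$,\quad $r=2^D$\\
$h,w,v$ & $k=\lceil v/(2h)\rceil$,\quad $K=k+r$,\quad $J=K+2r$,\quad $\Delta=C^K$,\quad $n_0=r\Delta$\\
& $\sigma=\log_2(2Bn_0)$,\quad $N=J+2\sigma$,\quad $L=\lambda(N+J+2)$\\
& $\kappa=\beta^NB^A$,\quad $\eta=\beta^{-J-1}$,\quad $\delta=\beta^{-r-\sigma}$\\
\hline
\end{tabular}
\caption{Parameters of the reduction. Since $n_0$ is a power of 2, $\sigma$ is an integer.}
\label{params}
\end{table}

We have $4rn_0\le2^{2\sigma+2}\le\beta^\sigma$, $N\ge J+\sigma+2$ and $N>r+2\sigma$. Hence
\begin{equation}\label{small}
rn_0\beta^{1-N}\le\eta/4,\qquad n_0|\kappa|\le\delta,\qquad \beta|\kappa|<\delta.
\end{equation}
Also $L=O(v)$, while $\Delta$ grows exponentially in $v$. We may therefore assume that $v$ is large enough that
\begin{equation}\label{large}
\Delta>4\beta,\qquad n_0\ge2\beta^r,\qquad n_0\ge BL.
\end{equation}

One fact will be used twice. If $\bar y$ is an element of a finite set $Y$ nearest to a rational number $u$, then
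\begin{equation}\label{nearest}
|u-y|\ge|\bar y-y|\qquad\text{for every }y\in Y.
\end{equation}
Indeed, $|\bar y-y|\le\max(|\bar y-u|,|u-y|)=|u-y|$.

\subsection{Satisfiability can be checked one column at a time}\label{s:align}

Call a sequence $z_0,\dots,z_{r-1}$ of polynomials in $T$ \emph{aligned} if
\begin{equation}\label{rec}
z_{j+2}-(1+T)z_{j+1}+Tz_j=0\qquad(0\le j\le r-3).
\end{equation}
Every sequence $z_j=b+mT^j$ is aligned. Conversely, an aligned sequence over a field has this form, with the rational functions $m=(z_1-z_0)/(T-1)$ and $b=z_0-m$.

\begin{lemma}\label{split}
Let $q$ be prime. Let $Q$ be a polynomial over $\F_q$, of degree at most $D$, in the $2K$ coefficients of two polynomials of degree less than $K$. In time polynomial in $K$ and $\log q$ one can find polynomials $P_0,\dots,P_{r-1}$ over $\F_q$, each of degree at most $D$ in $K$ coefficients, such that
\[
Q(z_0,z_1)=\sum_{j=0}^{r-1}P_j(z_j)
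\]
for every aligned sequence of polynomials of degree less than $K$ over $\F_q$.
\end{lemma}

\begin{proof}
The constant term can be put into $P_0$, so by linearity it is enough to treat a monomial of degree $e$, where $1\le e\le D$. Such a monomial is one coefficient of
\[
Z=z_{j_1}(T_1)\cdots z_{j_e}(T_e)
\]
for some $j_1,\dots,j_e\in\{0,1\}$, where $T_1,\dots,T_e$ are independent indeterminates.

Write $z_j=b+mT^j$. For $I\subseteq\{1,\dots,e\}$ put
\[
u_I=\prod_{i\in I}T_i,\qquad W_I=\prod_{i\in I}m(T_i)\prod_{i\notin I}b(T_i).
\]
Expanding the products gives
\[
Z_j:=\prod_{i=1}^e z_j(T_i)=\sum_Iu_I^{\,j}W_I,
\qquad
Z=\sum_I\Big(\prod_{i\in I}T_i^{j_i}\Big)W_I.
\]
The $2^e$ monomials $u_I$ are distinct. The Vandermonde matrix $(u_I^{\,j})$ with $0\le j<2^e$ is therefore invertible over $\F_q(T_1,\dots,T_e)$, and $2^e\le r$. Solving for the $W_I$ and clearing denominators, we get
\[
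gZ=\sum_{j<2^e}g_jZ_j.
\]
Here $g\ne0$ and the $g_j$ are polynomials that do not depend on the sequence, and their degrees are bounded in terms of $D$.

Multiplication by $g$ is an injective $\F_q$-linear map, so it has an $\F_q$-linear left inverse $\Lambda$. Thus $Z=\sum_j\Lambda(g_jZ_j)$. The required coefficient of $\Lambda(g_jZ_j)$ is a linear function of the coefficients of $Z_j$. It is therefore a polynomial of degree at most $e$ in the coefficients of $z_j$, as claimed.

We only need to invert multiplication by $g$ as a map from polynomials of degree less than $K$ in each variable to polynomials of degree at most $K+O(1)$ in each variable. These spaces have dimension $O(K^D)$, so Gaussian elimination finds $\Lambda$ in polynomial time.
\end{proof}

Let $\cZ$ be the set of integer polynomials of degree less than $K$ with coefficients in $\{0,\dots,C-1\}$. It has $\Delta$ elements. A pair $(z_0,z_1)\in\cZ^2$ determines an assignment to the variables of $\Phi$: reduce the lowest $k$ coefficients of each polynomial modulo $M$, and use the first $v$ of the resulting $2hk$ bits.

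Choose a prime $q=O(v^w)$ larger than both $C$ and the number of clauses. Each bit is a function of one coefficient. By interpolation it is a polynomial over $\F_q$ of degree at most $C-1$ in that coefficient. Whether a clause is violated is a product of at most $w$ such bits or their complements. Summing over the clauses gives a polynomial $Q$ of degree at most $D$ that counts the violated clauses modulo $q$. So $Q(z_0,z_1)=0$ exactly when the assignment satisfies $\Phi$.

Take the $P_j$ from Lemma~\ref{split}. A \emph{guess} is a vector $\gamma\in\F_q^r$ with $\sum_j\gamma_j=0$. Given a guess, define for $0\le j<r$ and $z\in\cZ$
\[
z^{(j)}=\begin{cases}z&\text{if }P_j(z)=\gamma_j,\\ z+T^{K+2j+1}&\text{otherwise.}\end{cases}
\]
In the second case we say that $z^{(j)}$ is \emph{tagged}. In both cases it has degree less than $J$ and coefficients in $\{0,\dots,C-1\}$.

\begin{lemma}\label{sat}
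If $\Phi$ is satisfiable, there are a guess, polynomials $b,m\in\Z[T]$ and elements $z_j\in\cZ$ with $z_j^{(j)}=b+mT^j$ for all $j$. If $\Phi$ is unsatisfiable, then no guess and no choice of $z_j\in\cZ$ make the sequence $(z_j^{(j)})_j$ aligned.
\end{lemma}

\begin{proof}
A satisfying assignment can be written as two elements $\bar z_0,\bar z_1$ of the ring $\Z[T]/(M,T^k)$. In this ring $T-1$ is a unit, so we can solve $b+m=\bar z_0$ and $b+mT=\bar z_1$. Lift $b$ and $m$ to polynomials of degree less than $k$ with coefficients in $\{0,\dots,M-1\}$. Each $z_j=b+mT^j$ then lies in $\cZ$. Put $\gamma_j=P_j(z_j)$. By Lemma~\ref{split} these values sum to $Q(z_0,z_1)=0$. They therefore form a guess, and no $z_j^{(j)}$ is tagged.

Conversely, suppose that $(z_j^{(j)})_j$ is aligned. If one of its members is tagged, choose an equation of the form \eqref{rec} that involves it, and let $i$ be the largest tagged index in that equation. The term with index $i$ has degree at least $K+2i+1$. The other two terms have degree at most $K+2i$, so the three cannot sum to zero. Hence no member is tagged. Lemma~\ref{split} now gives $Q(z_0,z_1)=\sum_j\gamma_j=0$, and $\Phi$ is satisfiable.
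\end{proof}

\subsection{Balanced columns turn alignment into a residual sum}\label{s:columns}

Fix a guess. Column $j$ is placed at $\xi_j=1+\beta^{j+1}$ and contains the values $t_{j,z}=z^{(j)}(\beta)$ for $z\in\cZ$. For a line $f$, let $\|f\|$ be the larger of the absolute values of its two coefficients, and put
\[
E(f)=\sum_{j=0}^{r-1}\sum_{z\in\cZ}|f(\xi_j)-t_{j,z}|.
\]

Suppose that $z$ and $z'$ first differ at degree $i$, where their coefficients are $a$ and $a'$. Since $|a-a'|>1/\beta$ and tags occur only above degree $K$, we have
\[
|t_{j,z}-t_{j,z'}|=\beta^{-i}|a-a'|.
\]
For fixed $z$, each choice of $i$ and $a'\ne a$ accounts for $C^{K-1-i}$ polynomials $z'$. As $a'$ varies, $a-a'$ runs through the non-zero residues modulo $C$. Because $C$ is a power of 2, the residue determines the absolute value. So for every $j$ and $z$,
\begin{equation}\label{balanced}
\sum_{z'\in\cZ}|t_{j,z}-t_{j,z'}|=H:=\sum_{i=0}^{K-1}C^{K-1-i}\beta^{-i}\sum_{a=1}^{C-1}|a|.
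\end{equation}
The number $H$ does not depend on the guess. It is an integer multiple of $\beta^{-K}$. Also $H\le\Delta-1$, so $rH+\eta<n_0$.

\begin{lemma}\label{gap}
If $\Phi$ is satisfiable, then for some guess there is a line $f$ with $\|f\|\le\beta$ and $E(f)=rH$. If $\Phi$ is unsatisfiable, then $E(f)>rH+\eta$ for every guess and every line $f$.
\end{lemma}

\begin{proof}
In the satisfiable case, take $b$ and $m$ from Lemma~\ref{sat} and put
\[
f(x)=b(\beta)+m(\beta)\,\frac{x-1}{\beta}.
\]
Then $\|f\|\le\beta$ and $f(\xi_j)=t_{j,z_j}$ for every $j$. By \eqref{balanced}, $E(f)=rH$.

In the unsatisfiable case, let $f$ be any line, and choose $z_j$ so that $t_j:=t_{j,z_j}$ is nearest to $f(\xi_j)$ in column $j$. Applying \eqref{nearest} to the other members of each column gives
\[
E(f)\ge rH+\sum_j|f(\xi_j)-t_j|.
\]
By Lemma~\ref{sat}, the left side of some equation \eqref{rec}, applied to $(z_j^{(j)})_j$, is a non-zero integer polynomial $V$. Its degree is at most $J$, and its coefficients lie strictly between $-2C$ and $2C$. Its lowest non-zero coefficient is therefore not divisible by $\beta$, and $|V(\beta)|>\beta^{-J-1}=\eta$.

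The numbers $f(\xi_j)$ satisfy \eqref{rec} with $T=\beta$. Hence $V(\beta)$ is an integer combination of three of the differences $t_j-f(\xi_j)$. One of these must have absolute value greater than $\eta$.
\end{proof}

\subsection{Two letters are enough}\label{s:spell}

\begin{lemma}\label{spell}
There are an odd numeral $\mu$ and numerals $X_a,Y_a$ for $0\le a<C$, all less than $\beta$, such that the $X_a$ are distinct and
\[
\mu X_a-Y_a=aB^A.
\]
\end{lemma}

\begin{proof}
Put
\[
\mu=\sum_{j=1}^{C}B^{A-2^j},\qquad
X_a=\sum_{i=1}^{a}B^{2^i},\qquad
Y_a=\sum_{i=1}^{a}\ \sum_{\substack{1\le j\le C\\ j\ne i}}B^{A+2^i-2^j}.
\]
All the exponents lie between $0$ and $2A<\lambda$. The differences $2^i-2^j$ with $i\ne j$ are distinct, so $Y_a$ is a numeral, as are $\mu$ and $X_a$. The term $j=C$ makes $\mu$ odd. In the product $\mu X_a$, the terms with $i\ne j$ make up $Y_a$, and each of the $a$ terms with $i=j$ equals $B^A$.
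\end{proof}

For $0\le j<r$ and $z\in\cZ$, write $z^{(j)}=\sum_{i<J}a_iT^i$ and define
\[
x_{j,z}=\xi_j+\beta^N\sum_{i<J}X_{a_i}\beta^i,\qquad
y_{j,z}=\mu\xi_j+\beta^N\sum_{i<J}Y_{a_i}\beta^i.
\]
Since $N>r$, the summands occupy separate blocks of $\lambda$ digits. So both coordinates are numerals less than $\beta^{N+J}$. The $x_{j,z}$ are odd and distinct, and
\begin{equation}\label{shear}
y_{j,z}=\mu x_{j,z}-\kappa t_{j,z}.
\end{equation}
Call this set of $n_0$ pairs the \emph{core} $S_\gamma$. For a line $F(x)=mx+b$, put
\[
\theta(F)=\max(|m-\mu|,|b|).
\]

\begin{lemma}\label{core}
The cores have the following properties.
\begin{enumerate}
\item[(i)] For every guess, if $\theta(F)\ge\delta$ then $\Res(S_\gamma,F)\ge\Delta\theta(F)/\beta$.
\item[(ii)] If $\Phi$ is satisfiable, then for some guess there is a line $F$ with $\theta(F)<\delta$ and $\Res(S_\gamma,F)\le|\kappa|(rH+\eta/4)$.
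\item[(iii)] If $\Phi$ is unsatisfiable, then $\Res(S_\gamma,F)>|\kappa|(rH+3\eta/4)$ for every guess and every line $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F(x)=\mu x-\kappa f(x)$. This is a bijection between lines, and $\theta(F)=|\kappa|\,\|f\|$. By \eqref{shear},
\[
\Res(S_\gamma,F)=|\kappa|E'(f),\qquad\text{where}\quad E'(f)=\sum_{j,z}|f(x_{j,z})-t_{j,z}|.
\]

For each $z$ we have $|x_{0,z}-x_{1,z}|=1/\beta$. Solving for the coefficients of $f$ from its values at these two integers shows that one of the two values has absolute value at least $\|f\|/\beta$. If $\|f\|>\beta$, this exceeds 1 and is unchanged by subtracting the integer $t_{j,z}$. Summing over $z$ gives
\begin{equation}\label{stiff}
E'(f)\ge\Delta\|f\|/\beta\qquad\text{whenever }\|f\|>\beta.
\end{equation}
As $\delta>\beta|\kappa|$, this proves (i).

If $\|f\|\le r\beta$, then $|f(x_{j,z})-f(\xi_j)|\le r\beta^{1-N}$. By \eqref{small}, $E'(f)$ and $E(f)$ then differ by at most $\eta/4$. Lemma~\ref{gap} gives (ii), because the line found there has $\theta(F)\le\beta|\kappa|<\delta$. It also gives (iii) for these $f$. If instead $\|f\|>r\beta$, then \eqref{stiff} gives $E'(f)>n_0>rH+\eta$, which completes (iii).
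\end{proof}

\subsection{The regular nouns can be balanced against the core}\label{s:regular}

In numeral coordinates the rule will be the line $F_0(x)=Bx$. The new singulars are the even numerals
\[
R=\Big\{a_0B+\beta^r\sum_{i=1}^{\sigma-1}a_iB^i+\beta^{r+\sigma}\ :\ a_0,\dots,a_{\sigma-1}\in\{0,1\}\Big\}.
\]
There are $2Bn_0$ of them. Each is less than $B^L$ and satisfies $\delta\le|x|\le1/B$. Call $x$ \emph{far} if $a_0=1$, or equivalently if $|x|=1/B$. Half of $R$ is far.

Grouping by the first digit of disagreement shows that, for every $x\in R$,
\[
\sum_{x'\in R}|x-x'|=G:=n_0+Bn_0\beta^{-r}\sum_{i=1}^{\sigma-1}(2B)^{-i}.
\]
The element $\beta^{r+\sigma}$ has absolute value $\delta$, and every other $x\in R$ has $|x|=|x-\beta^{r+\sigma}|$. Therefore
\begin{equation}\label{G}
\sum_{x\in R}|x|=G+\delta,\qquad \tfrac12n_0\beta^{-r}\le G-n_0\le n_0\beta^{-r}.
\end{equation}

We will arrange for $F_0$ to have residual sum exactly
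\[
\tau=G+\delta-\frac1B+|\kappa|\Big(rH+\frac\eta2\Big).
\]
By \eqref{small}, $\tau<G-1/B+2\delta<G$. At a core point the residual of $F_0$ is $(\mu-B)x_{j,z}-\kappa t_{j,z}$, which is odd. The core therefore contributes $n_0$, and it remains to supply $U=\tau-n_0$. By \eqref{large} and \eqref{G},
\[
0<U\le n_0\beta^{-r}.
\]

Every term of $\tau$ is an integer multiple of $B^{-L}$; for the last term, this uses the fact that $2B^A$ divides $\beta$. Write $U$ as a sum of $\lfloor UB^2\rfloor$ copies of $B^{-2}$ and fewer than $B$ copies of each of $B^{-3},\dots,B^{-L}$. There are at most $n_0+BL\le2n_0$ terms. Assign each term $B^{-e}$ to a different far $x$, and let the plural of that $x$ be the numeral $Bx\pm B^e$ obtained by flipping digit $e$ of $Bx$. Call these nouns \emph{misspelt}. Every other $x\in R$ has the regular plural $Bx$.

Let $\mathcal L_\gamma$ consist of the core and these $2Bn_0$ pairs. Its singulars are distinct, and $\Res(\mathcal L_\gamma,F_0)=\tau$.

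\begin{lemma}\label{switch}
Let $\mathcal L'$ be obtained from $\mathcal L_\gamma$ by removing one regular noun, with singular $x^*$.
\begin{enumerate}
\item[(i)] If $\Phi$ is unsatisfiable, then for every guess and every such $x^*$, the only line of best fit for $\mathcal L'$ is $F_0$.
\item[(ii)] If $\Phi$ is satisfiable, there is a guess such that, whenever $x^*$ is far, every line of best fit for $\mathcal L'$ misses every regular noun of $\mathcal L_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The removed noun lies on $F_0$, so $\Res(\mathcal L',F_0)=\tau$. Let $F(x)=mx+b$ be any other line, and write $\theta=\theta(F)$. We show that $\Res(\mathcal L',F)>\tau$ in the first two cases below, and compute it exactly in the third.

\medskip\noindent\emph{Case 1: $|m-B|<1$.}
Put $g=F-F_0$ and $\rho=\max_{x\in R}|g(x)|>0$. The set $R$ splits into $Bn_0$ pairs $\{x,x+B\}$. In each pair, at least one member has $|g|=\rho$. Otherwise $|m-B|/B<\rho$, and since $R$ has diameter $1/B$ we would have $|g|<\rho$ on all of $R$. So, on passing from $F_0$ to $F$, at least $Bn_0-2n_0-1$ regular nouns of $\mathcal L'$ see their contribution rise from $0$ to $\rho$.

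The contribution of each misspelt noun falls by at most $\rho$. The same holds for each core point. Indeed, if $|b|<1$ then $|g|<1$ at every integer and the contribution remains 1, while if $|b|\ge1$ then $\rho=|b|\ge1$. The total therefore rises by at least $(Bn_0-5n_0-1)\rho>0$.

\medskip\noindent\emph{Case 2: $|m-B|\ge1$ and $\theta\ge\delta$.}
Let $u$ be the solution of $F(u)=F_0(u)$, and let $\bar x\in R$ be nearest to $u$. Without the misspellings, the nouns in $R\setminus\{x^*\}$ would contribute
\[
|m-B|\sum_{x\in R\setminus\{x^*\}}|x-u|\ \ge\ G-|x^*-\bar x|\ \ge\ G-\frac1B,
\]
by \eqref{nearest}.

We claim that the misspellings lower this by at most $\Delta\theta/(2\beta)$. If $\theta<1/B$, then at each far $x$ the number
\[
F(x)-Bx=(\mu-B)x+(m-\mu)x+b
\]
has absolute value $1/B$. Adding $\pm B^e$ with $e\ge2$ does not change that, so the misspellings have no effect. If $\theta\ge1/B$, they save at most
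\[
U\le\Delta r\beta^{-r}\le\Delta\beta^{-3}\le\frac{\Delta\theta}{2\beta},
\]
where we used $r\ge8$. This proves the claim.

The core contributes at least $\Delta\theta/\beta$, by Lemma~\ref{core}(i). Using \eqref{large}, we conclude that
\[
\Res(\mathcal L',F)\ge G-\frac1B+\frac{\Delta\theta}{2\beta}>G-\frac1B+2\delta>\tau.
\]

\medskip\noindent\emph{Case 3: $\theta<\delta$.}
For $x\in R$ we have $|(m-\mu)x+b|<\delta\le|x|$, so $|F(x)-Bx|=|x|$. In particular $F$ misses every regular noun of $\mathcal L_\gamma$. As in Case 2, the misspellings have no effect. By \eqref{G},
\begin{equation}\label{third}
\Res(\mathcal L',F)=G+\delta-|x^*|+\Res(S_\gamma,F).
\end{equation}

\medskip
If $\Phi$ is unsatisfiable, then \eqref{third} exceeds $\tau$, by Lemma~\ref{core}(iii) and $|x^*|\le1/B$. So every line other than $F_0$ is strictly worse than $F_0$, which proves (i).

If $\Phi$ is satisfiable, take the guess and the line from Lemma~\ref{core}(ii). When $|x^*|=1/B$, this line makes \eqref{third} smaller than $\tau$. Every line of best fit then belongs to Case 3, which proves (ii).
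\end{proof}

\subsection{A faster regressor would refute SETH}\label{s:count}

\begin{proof}[Proof of Theorem~\ref{lower}]
We may assume that $\varepsilon\le1$. Take $h=\lceil4/\varepsilon\rceil$ and $c=5\lambda$. Both depend only on $\varepsilon$. Let $w\ge3$ be arbitrary, and build $\mathcal L_\gamma$ from $\Phi$ as above.

Write each singular with $L$ digits and each plural with $L+1$ digits. Replace the digit 0 by ``s'' and the digit 1 by ``t''. This adds $o=115(B^L-1)/(B-1)$ to every singular and $Bo+115$ to every plural. A translation preserves all residuals, and this one carries $F_0$ to the rule $y=Bx+115$.

The lexicon has $n=(2B+1)n_0$ nouns, of which at most $3n_0$ are irregular. We have $L=2\lambda(k+3r+\sigma+1)$, and both $k$ and $\sigma$ are at most $\log_2(n-1)$. For large $v$ the lexicon is therefore $c$-simple, and it remains so when one noun is removed.

For task (a), remove one regular far noun from each $\mathcal L_\gamma$. By Lemma~\ref{switch}, an unsatisfiable formula gives the first case of the task for every guess. A satisfiable formula gives the second case for some guess.

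For task (b), use $\mathcal L_\gamma$ itself. If $\Phi$ is unsatisfiable, then for every guess each regular noun is predicted correctly when it is held out, so the accuracy is at least 99\%. If $\Phi$ is satisfiable, then for some guess each regular far noun is predicted wrongly. There are at least $(B-2)n_0>0.49n$ of these, so the accuracy is at most 51\%. Neither conclusion depends on how ties are broken.

Suppose that either task has an $O(n^{2-\varepsilon})$ algorithm. Run it, within that time bound, for each of the $q^{r-1}=v^{O(1)}$ guesses. Then $\Phi$ is satisfiable exactly when some run reports the second case. Each lexicon can be built in time $nv^{O(1)}$, and
\[
n=O(C^k)=O\big(2^{(1+1/h)v/2}\big).
\]
The total time is
\[
2^{(1+1/h)(1-\varepsilon/2)v}\,v^{O(1)}=O\big(2^{(1-\varepsilon/4)v}\big).
\]
The saving $\varepsilon/4$ does not depend on $w$, which contradicts SETH. For a randomised algorithm, repeat each run $O(\log v)$ times and take the majority answer.
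\end{proof}

\section{Proof that all leave-one-out fits take $O(n^2\ell)$ operations}\label{upperproof}

We use the two-point theorem of \citet{bm}, in the form given by \citet[Theorem 1]{bmp}: for two or more rational points with distinct $x$-coordinates, a line of best fit exists, and every line of best fit passes through at least two of the points.

\begin{proof}[Proof of Theorem~\ref{upper}]
Call a line through two of the $n$ points a \emph{candidate}. Every line of best fit, for the whole lexicon or for a subset of size $n-1$, is a candidate. It is therefore enough to find the best candidate for each of these $n+1$ sets. We break ties by slope and then by intercept, in the usual order. The line returned for a subset is then its first line of best fit in that order, and does not depend on the held-out noun.

Fix an anchor point $(x_a,y_a)$. For $i\ne a$ put
\[
m_i=\frac{y_i-y_a}{x_i-x_a},\qquad \omega_i=|x_i-x_a|.
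\]
The candidate through points $a$ and $j$ has residual sum
\[
E_j=\sum_{i\ne a}\omega_i|m_i-m_j|
\]
on the whole lexicon.

Each $2^\ell m_i$ is a 2-adic integer. A non-zero difference $m_i-m_j$ can be written as a fraction whose numerator lies strictly between $-2^{2\ell+1}$ and $2^{2\ell+1}$. So distinct values of $2^\ell m_i$ differ within their lowest $3\ell+1$ binary digits. Insert these digit strings into a binary trie, lowest digit first. This takes $O(n\ell)$ operations.

Consider the path from the root to the leaf of $i$. Every index $j$ lies either in that leaf, in which case $m_j=m_i$, or in exactly one of the $O(\ell)$ subtrees that branch off the path. If the subtree branches off after $e$ common digits, then $|m_i-m_j|=2^{\ell-e}$ throughout it.

Store at each node the total of the weights $\omega$ below it. Each $E_i$ can then be found in $O(\ell)$ operations by walking along the path of $i$. Next, store at each node the index $j$ below it with the least $E_j$, breaking ties by slope. The root gives the best candidate through the anchor for the whole lexicon. The same candidate is best when the anchor itself is held out, since its residual is zero.

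When a point $i\ne a$ is held out, the residual sum of candidate $j$ becomes
\[
E_j-\omega_i|m_i-m_j|.
\]
The subtracted term is constant on the leaf of $i$ and on each subtree that branches off its path. The best candidate through the anchor is therefore among the $O(\ell)$ indices stored at that leaf and at the roots of those subtrees.

One anchor thus costs $O(n\ell)$ operations for all the held-out points together. Keeping the best result for each set over all $n$ anchors gives $O(n^2\ell)$ operations. Since the singulars are distinct, $\log_2n\le\ell$, and every number that occurs has $O(\ell)$ bits.
\end{proof}

\end{document}
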